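# A Short Proof of the Optimal Contract Structure for Unlearning under Privacy Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated learning platform that offers unlearning must set two payments, one for users who leave their data in the model and one for users who withdraw it. The central theorem of *Unlearning Incentivizes Learning under Privacy Risk* [1] places the difference of these payments between the user's privacy loss and the platform's benefit from retention. We prove this theorem in the same model, with verifiable leakage and a risk-neutral platform, by one substitution: raise the payment for the rejected option until the user is indifferent. We show that i) the structure can be imposed at every leakage level without loss, ii) every optimal contract induces the prescribed decision almost surely, apart from levels where both decisions give the same joint surplus, and iii) the structure holds exactly when that decision is best for both parties. An example shows that an optimal contract need not satisfy the entire structure. We also give a short derivation of the binary-leakage comparison of [1] for a fixed interior effort, with its sign corrected. Finally, we show that the quadratic growth of the incentive effect claimed in [1] is false in general.

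## CCS Concepts

• **Security and privacy → Economics of security and privacy**.

## Keywords

Machine Unlearning, Contract Design, Moral Hazard

# 1 Introduction

## 1.1 Background

Users who help train a shared model learn only afterwards how much they have revealed about themselves. Machine unlearning [2] lets them withdraw their contribution at that point. Withdrawal protects the user, but the platform loses revenue and must repair its model.

The paper [1] studies this trade-off as a moral hazard problem. The platform posts a payment for retention and a payment for unlearning. The user chooses a hidden training effort, observes the resulting leakage, and selects one of the two options. Theorem 2 of [1] describes the optimal pair of payments at each leakage level. We regard it as the main theorem, because the closed-form and numerical solutions of the contract problem in [1] both rest on it.

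## 1.2 Challenges

The two decisions are coupled: changing a payment to improve the unlearning decision may also change the effort. The proof in [1, Appendix D.2] reformulates the program and splits it into two subproblems. It solves a relaxation of one subproblem, substitutes back for a second set of conditions, and examines deviations case by case. It asserts, without a construction, that the payments can be adjusted to fit both subproblems. This suggests a first question.

QUESTION 1. *Can one explicit contract replace the decomposition and the case analysis?*

At each leakage level only one of the two payments is made, so optimality says little about the other. This leads to a second question.

QUESTION 2. *In what sense is the contract structure necessary?*

## 1.3 Main Work and Contributions

Our theorems are numbered like their counterparts in [1].

- **A short proof of the main theorem.** We give one contract that preserves the user's payoff at every leakage level and supports any unlearning decision. Theorem 2 follows in a few lines (Appendix A.2). The proof uses no lemma, no first-order approach, and no assumption on the leakage distribution beyond finite means.
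- **The meaning of necessity.** The whole structure is necessary and sufficient for both parties to favor the prescribed decision. Optimality alone forces that decision and the user's side of the structure, almost surely and away from ties in joint surplus. It does not force the whole structure.
- **The companion results.** Unlearning never raises the constant payment needed for participation. However, the relative saving is at most linear in privacy sensitivity for bounded leakage, and logarithmic in the simulation model of [1] (Theorem 1). For binary leakage, a concave probability of high leakage, and a fixed implementable interior effort, one formula compares the platforms with and without unlearning (Theorem 3).

# 2 Related Work

Machine unlearning goes back to Cao and Yang [2]. On the economic side, Ding et al. [3] design incentives for federated learning and unlearning when users have private costs. Han et al. [4] price data retention through ascending quotations. Englmaier et al. [5] study moral hazard when the agent may leave for an outside option that grows with effort, and find that inefficient separation can occur.

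The closest work is [1], which contains the only earlier proof of Theorem 2 that we know. The model and the contract structure come from there. So does the idea of writing the platform's surplus as joint surplus minus the user's payoff [1, (51)–(55)].

Two other ideas we use are classical. Making one party indifferent, so that the other faces the joint surplus, is the logic of expectation damages in contract law [6, 7]. Fixing the effort and optimizing over utility levels, as in our proof of Theorem 3, is the method of Grossman and Hart [8]. Our contribution to the main theorem is to apply the first of these ideas as an explicit substitution, which makes the auxiliary programs of [1] unnecessary. None of our proofs relies on a result from these works.

# 3 Model and Preliminary

In this section, we recall the parts of the model of [1] that the theorems need.

## 3.1 Federated Learning Setting

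A user chooses a hidden effort $e\in[0,1]$ at a convex cost $c(e)$, with $c(0)=0$ and $c'>0$. The effort determines the distribution of a verifiable privacy leakage $R\in\mathcal R\subseteq[0,\infty)$. We write $\mathbb E_e$ for expectation under this distribution, and $x^+=\max\{x,0\}$.

If the data is retained, the platform earns $S(R)\ge0$ and the user loses $pR$, where $p\ge0$ is the privacy sensitivity. If the data is unlearned, both amounts vanish and the platform bears a cost $q(R)\ge0$. The platform's benefit from retention is therefore

$$B(R)=S(R)+q(R).$$

All functions are measurable, and $R$, $S(R)$ and $q(R)$ have finite means under each effort. We usually omit the argument $R$.

## 3.2 Principal-Agent Model

A contract pays $t(R)$ for retention and $\hat t(R)$ for unlearning. Let $a(R)=1$ denote unlearning and $a(R)=0$ retention. The user's payoff and the platform's surplus are

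$$\pi=a\hat t+(1-a)(t-pR),\qquad V_E=a(-q-\hat t)+(1-a)(S-t).\tag{1}$$

The platform is risk neutral. The user's net utility is $u(\pi)-c(e)$, where $u:\mathbb R\to\mathbb R$ is strictly increasing and concave, with $u(0)=0$. We write $h=u^{-1}$.

## 3.3 Contract Design Problem

We call $(e,t,\hat t,a)$ a *plan*. With unlearning enabled, the platform solves the following problem [1, (13)]:

$$\max_{e,\,t,\,\hat t,\,a}\ \mathbb E_e[V_E]\tag{2a}$$

subject to

$$\mathbb E_e[u(\pi)]-c(e)\ge0,\tag{2b}$$

$$e\in\arg\max_{e'\in[0,1]}\ \mathbb E_{e'}[u(\pi)]-c(e'),\tag{2c}$$

$$\pi=\max\{\hat t,\ t-pR\}\quad\text{for all }R,\tag{2d}$$

$$t\ge0,\quad\hat t\ge0\quad\text{for all }R.\tag{2e}$$

Constraint (2d) says that $a(R)$ is a best response of the user. As in [1, (13)], $a$ is one of the optimization variables, so an indifferent user follows the plan. A plan is *optimal* if it is feasible and attains a finite maximum in (2a).

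With unlearning disabled, we set $a\equiv0$ and drop $\hat t$ and (2d). The surplus is then $V_D=S-t$.

# 4 Optimal Contract Design and Analysis

We first consider constant payments and then turn to the general problem. The main theorem, in Section 4.2.1, is independent of Section 4.1.

## 4.1 The Incentive Effect of Unlearning

Suppose the user either stays out or exerts a fixed effort $\bar e>0$ at cost $\bar c\in(0,\sup u)$. The platform pays a constant for retention and nothing for unlearning. The least payments that secure participation without and with unlearning are

$$\bar t_D=\inf\{t\ge0:\mathbb E_{\bar e}[u(t-pR)]\ge\bar c\},\qquad \bar t_E=\inf\{t\ge0:\mathbb E_{\bar e}[u((t-pR)^+)]\ge\bar c\}.$$

We assume that $\bar t_D$ is finite.

DEFINITION 1 ([1]). *The incentive effect is $\mathrm{IE}=(\bar t_D-\bar t_E)/\bar t_E$.*

**Theorem 1.** *We have $0<h(\bar c)\le\bar t_E\le\bar t_D$. Moreover:*

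1. *If $R\le M$ almost surely, then $\mathrm{IE}\le(pM/h(\bar c)-1)^+$.*
2. *Let $u(x)=1-\exp(-rx)$ and $R=\frac\delta2\log(1+\bar eY)$, where $r,\delta>0$ and $Y$ is exponential with mean $\theta>0$. With all other parameters fixed, $\mathrm{IE}=\Theta(\log p)$ as $p\to\infty$.*

The proof is in Appendix A.1. The inequality $\bar t_E\le\bar t_D$ is the first assertion of [1, Theorem 1]. The second assertion there is $\mathrm{IE}=\Omega(rp^2)$, where $r$ is the risk aversion. It is derived from a Taylor expansion whose remainder is not controlled, and it is false in general. For bounded leakage, item 1 gives $\mathrm{IE}=0$ for small $p$ and $\mathrm{IE}=O(p)$ for large $p$. Item 2 shows that quadratic growth also fails in the model simulated in [1].

## 4.2 Optimal Contract Design

### 4.2.1 The general case.

Partition the leakage levels into

$$\mathcal R_U=\{R:pR\ge B(R)\},\qquad\mathcal R_L=\{R:pR<B(R)\}.$$

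Let $a^*=1$ on $\mathcal R_U$ and $a^*=0$ on $\mathcal R_L$. The structure prescribed by [1, Theorem 2] is to induce $a^*$ with payments satisfying

$$\begin{cases}B(R)\le t(R)-\hat t(R)\le pR,&R\in\mathcal R_U,\\[2pt] pR\le t(R)-\hat t(R)\le B(R),&R\in\mathcal R_L.\end{cases}\tag{3}$$

**Theorem 2 (Optimal contract structure).** *In problem (2):*

1. *Every feasible plan can be replaced by a feasible plan with the same effort that, at every $R$, satisfies (3) and $a=a^*$, gives the user the same payoff, and gives the platform at least the same surplus. Hence imposing (3) and $a=a^*$ changes neither the optimal value nor whether it is attained.*
2. *In every optimal plan, almost surely on $\{R:B(R)\ne pR\}$ under that plan's effort, $a=a^*$ and the inequality of (3) between $t-\hat t$ and $pR$ holds.*
3. *For any contract and any $R$, condition (3) holds if and only if $a^*(R)$ is a best decision for both the user and the platform at the posted payments.*

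The proof is in Appendix A.2. It replaces the given contract by

$$t'=\pi+pR,\qquad\hat t'=\pi.\tag{4}$$

This contract pays the user's old payoff in either case, and reimburses the privacy loss if the data is retained.

Item 1 is the design rule of [1]. Items 2 and 3 make its necessity claim precise. In particular, the deviation argument in [1] compares the platform's surplus under the two decisions at the same posted payments, which is the property in item 3. Appendix A.2 closes with two remarks. The first shows that item 2 cannot be extended to all of (3). The second treats the other payment differences allowed by (3), including those that make the user's preference strict.

Contract (4) realizes any nonnegative payoff function together with the decision $a^*$. This gives the reduction for which [1] uses the theorem.

**Observation 1.** *For each effort $e$, problem (2) is equivalent to maximizing*

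$$\mathbb E_e\big[S-pR+(pR-B)^+-\pi\big]\tag{5}$$

*over a single function $\pi\ge0$, subject to (2b) and (2c).*

### 4.2.2 The special case: Binary privacy leakage.

Let $\mathcal R=\{R_L,R_H\}$ with $0<R_L<R_H$. Put $p_j=B(R_j)/R_j$ and assume $p_L<p_H$. Let the probability $F(e)$ of $R_H$ be differentiable and concave, as the first-order approach of [1] requires.

Fix an effort $e\in(0,1)$ with $0<F(e)<1$ and $F'(e)>0$ that can be induced with unlearning enabled. Let $\Delta(p)$ be the best expected surplus at this effort with unlearning, minus the best expected surplus without it.

DEFINITION 2 ([1]). *The cost elasticity of risk distribution is $E_{CR}=\dfrac{c'(e)/c(e)}{F'(e)/F(e)}$.*

**Theorem 3.** *Under the assumptions of this subsection:*

1. *On the range of $p$ where $E_{CR}<1-u(-pR_L)/c(e)$, the function $\Delta$ is piecewise linear and nondecreasing, and it is strictly increasing for $p>p_L$.*
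2. *On the range of $p\in(0,p_H]$ where $E_{CR}\ge1-u(-pR_L)/c(e)$, the function $\Delta$ is strictly negative and strictly decreasing.*

The proof is in Appendix A.3. Theorem 3 of [1] is printed with the two surpluses in the opposite order, while its appendix uses the order given here. Our formula (8) replaces the nine cases of that appendix. It separates the gain from deleting data efficiently and the cost of guaranteeing the user a nonnegative payoff.

# 5 Numerical Example

Take $S(R)=R^2$ and $q(R)=0.1R^2$, as in [1], and $p=1.1$. Then $\mathcal R_U=[0,1]$. The table applies (4) to the constant contract $(t,\hat t)=(1,0)$.

| $R$ | $\pi$ | Old decision | Old surplus | $(t',\hat t')$ | New decision | New surplus |
|---|---|---|---|---|---|---|
| $0.5$ | $0.45$ | retain | $-0.75$ | $(1,\ 0.45)$ | unlearn | $-0.475$ |
| $2$ | $0$ | unlearn | $-0.4$ | $(2.2,\ 0)$ | retain | $1.8$ |

In each row only the previously unused payment rises. The user's payoff stays fixed, and the platform gains $|B(R)-pR|$.

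# 6 Conclusion

The user's effort depends on a contract only through the payoff at each leakage level. Contract (4) preserves that payoff and lets the platform select the unlearning decision, which proves the optimal contract structure of [1] directly. The same substitution gives the binary comparison in one formula. Unlearning does make participation weakly cheaper under constant payments, but the effect need not grow quadratically with privacy sensitivity.

# A Proofs

## A.1 Proof of Theorem 1

For $t\ge0$ we have $u(t-pR)\le u((t-pR)^+)\le u(t)$. Taking expectations gives $\bar t_D\ge\bar t_E\ge h(\bar c)>0$.

*Item 1.* If $R\le M$, then $\max\{t,pM\}-pR\ge(t-pR)^+$. So whenever $t$ secures participation with unlearning, $\max\{t,pM\}$ secures it without. Hence $\bar t_D\le\max\{\bar t_E,pM\}$. Divide by $\bar t_E$ and use $\bar t_E\ge h(\bar c)$.

*Item 2.* Put $\kappa=rp\delta/2$. Solving $\mathbb E_{\bar e}[u(t-pR)]=\bar c$ gives

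$$\bar t_D=h(\bar c)+r^{-1}\log\mathbb E[(1+\bar eY)^\kappa].$$

The last expectation lies between $m$ and $2^\kappa(1+m)$, where $m=\mathbb E[(\bar eY)^\kappa]=(\bar e\theta)^\kappa\,\Gamma(\kappa+1)$. By Stirling's formula, $\log\Gamma(\kappa+1)\sim\kappa\log\kappa$. Hence $\bar t_D=\Theta(p\log p)$.

Since $R>0$ almost surely and $0<\bar c<1$, we can choose $0<x<y$ with $\Pr(R<x)<\bar c<\Pr(R<y)$. For $t\le px$, the bound $u<1$ gives

$$\mathbb E_{\bar e}[u((t-pR)^+)]\le\Pr(R<x)<\bar c.$$

For $t=py$, this expectation tends to $\Pr(R<y)>\bar c$ as $p\to\infty$, by monotone convergence. Thus $px\le\bar t_E\le py$ for large $p$, and $\mathrm{IE}=\Theta(\log p)$. ∎

## A.2 Proof of Theorem 2

*Item 1.* Take a feasible plan. Its payoff satisfies $\pi\ge\hat t\ge0$, so the payments $t'=\pi+pR$ and $\hat t'=\pi$ are nonnegative. Their difference is $pR$, so they satisfy (3). Both options are now worth $\pi$ to the user. Hence $a^*$ is a best response, constraints (2b) and (2c) are unchanged, and $(e,t',\hat t',a^*)$ is feasible.

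By (1), every plan has $V_E=(1-a)(B-pR)-q-\pi$. The two plans share the same $\pi$, so the platform's gain at each $R$ is

$$V_E'-V_E=(a-a^*)(B-pR)=|B-pR|\cdot\mathbf 1\{a\ne a^*\}\ge0.\tag{6}$$

*Item 2.* If the original plan is optimal, the gain (6) has mean zero. So $a=a^*$ almost surely on $\{B\ne pR\}$. Wherever $a=a^*$, constraint (2d) gives $t-\hat t\le pR$ on $\mathcal R_U$ and $t-\hat t\ge pR$ on $\mathcal R_L$.

*Item 3.* Retaining instead of unlearning changes the user's payoff by $(t-\hat t)-pR$ and the platform's surplus by $B-(t-\hat t)$. Condition (3) says exactly that both changes are nonpositive on $\mathcal R_U$ and both are nonnegative on $\mathcal R_L$. ∎

The following remarks are not needed for the proof.

**Remark 1 (Optimality does not force all of (3)).** In any optimal plan, we may lower $t$ to $0$ wherever $a=1$. This affects neither feasibility nor any payment actually made. It gives $t-\hat t\le0$ at those levels, which violates (3) on $\mathcal R_U$ whenever $B>0$.

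For a concrete instance, let $\mathcal R=\{1,2\}$, $S(R)=R^2$, $q\equiv0$ and $p=3$. Every feasible plan has $V_E=-2(1-a)-\pi\le0$. The plan $e=0$, $t\equiv\hat t\equiv0$, $a\equiv1$ is feasible and has surplus $0$. It is therefore optimal, and it violates (3) at both leakage levels.

**Remark 2 (Other payment differences).** Let $d(R)$ lie between $pR$ and $B(R)$, with $d\le\pi+pR$. In place of (4), we may use

$$t'=\pi+\min\{d,pR\},\qquad\hat t'=t'-d=\min\{\pi,\ \pi+pR-d\}.$$

These payments are nonnegative and satisfy (3). The option $a^*$ is worth $\pi$ to the user and the other option is worth $\pi-|d-pR|$, so feasibility and (6) hold as before.

The user strictly prefers $a^*$ whenever $d\ne pR$. Such a $d$ exists unless $B=pR$, or $R\in\mathcal R_L$ and $\pi=0$. In the first case a tie is forced by (3), and in the second by $\hat t\ge0$.

## A.3 Proof of Theorem 3

Write $v_j=u(\pi(R_j))$ and $F=F(e)$, and put

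$$k=c'(e)/F'(e)>0,\qquad b=c(e)-Fk=c(e)(1-E_{CR}).$$

The user maximizes $v_L+F(e')(v_H-v_L)-c(e')$ over $e'$. Since $e$ is interior, (2c) forces $v_H-v_L=k$. This equality is also sufficient, because it makes the objective concave and stationary at $e$. Constraint (2b) then reads $v_L\ge b$. The user's expected payoff is $K(v_L)$, where

$$K(v)=(1-F)\,h(v)+F\,h(v+k)\tag{7}$$

is strictly increasing. Each platform therefore chooses the least admissible $v_L$.

With unlearning, the constraint $\pi\ge0$ of Observation 1 reads $v_L\ge0$. Without unlearning, $t\ge0$ reads $v_L\ge u(-pR_L)$, since the constraint at $R_H$ then follows from $v_H>v_L$ and $R_H>R_L$.

The two choices of $v_L$ are thus $\max\{b,0\}$ and $\max\{b,u(-pR_L)\}$. Both lie in the domain of $K$, because $e$ can be induced with unlearning and the second is at most the first. Subtracting $\mathbb E_e[V_D]=\mathbb E_e[S-pR-\pi]$ from (5) gives

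$$\Delta(p)=\mathbb E_e[(pR-B)^+]+K\big(\max\{b,u(-pR_L)\}\big)-K\big(\max\{b,0\}\big).\tag{8}$$

*Item 1.* The hypothesis says that $b>u(-pR_L)$, so the last two terms of (8) do not depend on $p$. The first term equals

$$(1-F)R_L(p-p_L)^++FR_H(p-p_H)^+,$$

which has the stated properties.

*Item 2.* The hypothesis says that $b\le u(-pR_L)<0$. For $0<p\le p_H$, formula (8) becomes

$$\Delta(p)=-(1-F)R_L\min\{p,p_L\}-F\big[h(k)-h\big(k+u(-pR_L)\big)\big].$$

The first term is nonpositive and nonincreasing in $p$. The bracket is positive and strictly increasing in $p$. Hence $\Delta$ is strictly negative and strictly decreasing. ∎
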